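# The Cost of Dependent Segments in Change Point Localization on the Sphere

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Global records, such as temperature maps, are often modelled as a succession of stationary regimes. The laws of the regimes do not determine the law of the record, since one must also say how the regimes are coupled. We show that at high spatial resolution this coupling can decide how accurately a change is dated.

Spoto, Caponera and Brutti [1] concatenate $K+1$ *independent* spherical autoregressions of order $p$ (the SPHAR($p$) processes of [2]), observed at $n$ times and $L$ multipoles. Let $\Delta$ be the minimal spacing of the change points and $\kappa$ the minimal squared jump. Theorem 3.4 of [1] states a localization error of order $K^2C_L/\kappa$ when $\Delta\kappa\gtrsim K^2C_L$. For fixed noise spectra, the prescribed tuning gives $C_L\gtrsim L\log(pL)$. The authors leave open what happens when the independence of the segments is relaxed.

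Independent segments are also assumed for vector autoregressions in [3], and testing lower bounds for vector autoregressions appear in [4]. For dense mean changes in independent data, the detection boundary grows like the square root of the dimension [5, 6]. The localization rate of Wang and Shao [7] for that problem has a term linear in the dimension. Khaleghi and Ryabko [8] allow arbitrarily dependent ergodic segments and prove consistency without rates, while [9] treats mean shifts between segments driven by the same innovations. In related testing problems, hidden pairing of two samples preserves the parametric rate in kernel distance [10], whereas contamination can destroy the square-root dependence on the dimension [11]. We know of no minimax analysis of change point localization under an unknown coupling of the segments.

We give such an analysis for Gaussian SPHAR($p$) segments of fixed order, with a stability margin and bounded Hilbert–Schmidt norms. The dependence of adjacent segments is measured by a hypercontractivity coefficient $\rho\in[0,1]$. The value $\rho=0$ means independence, and $\rho=1$ imposes no restriction. Put
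$$
b=\sqrt{L\log n}+\log n,\qquad e_{\rm ind}=\frac{\log n}{\kappa}+\frac{L\log n}{\Delta\kappa^2},\qquad e_{\rm dep}=\frac{2\rho^2p^2L^2}{\Delta\kappa^2}.
$$
For suitably tuned estimators we prove the following guarantees.

| Adjacent segments | Condition for recovering $K$ | Localization error |
|---|---|---|
| $\rho$-dependent | $\Delta\kappa\ge C(\rho L+b)$ | $(1+\varepsilon)e_{\rm dep}+Ce_{\rm ind}$ |
| $\rho$-dependent and jointly Gaussian | $\Delta\kappa\ge C(\rho^2L+b)$ | $Ce_{\rm ind}$ |
| jointly Gaussian and jointly isotropic | $\Delta\kappa\ge Cb$ | $Ce_{\rm ind}$ |

Our main results are lower bounds for the three terms that contain $\rho$, valid as $\kappa\to0$ and $L,\Delta\to\infty$. In particular, **the error $e_{\rm dep}$, quadratic in the resolution, is minimax including its constant** in the regime (3.1) below. The least favourable segments are uncorrelated and jointly isotropic, so their covariances are exactly those assumed in [1]. Without independence, therefore, the linear growth in $L$ of the signal-to-noise condition of [1] cannot be removed. The error $L/\kappa$ can be reduced by a factor of order $L/(\Delta\kappa)$, and no further.

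Section 2 defines the model. Section 3 gives the estimator and the main theorems, and Section 4 the two propositions behind them. Section 5 lists what remains open. Auxiliary results are in Appendix A and all proofs in Appendix B.

## 2 Model Specification and Assumptions

### 2.1 Model Components

Let $d_\ell=2\ell+1$ and $1=\eta_0<\dots<\eta_{K+1}=n+1$, with $K\ge0$. We observe the vectors of harmonic coefficients $\mathbf a_\ell(t)=(a_{\ell,m}(t))_{|m|\le\ell}$ for $\ell<L$ and $1\le t\le n$. The $k$-th segment $\mathbf X_k$ consists of the observations with $t\in[\eta_k,\eta_{k+1})$. Within $\mathbf X_k$, the series indexed by $(\ell,m)$ are independent stretches of centred stationary Gaussian autoregressions. Their coefficients are $\boldsymbol\phi^{(k)}_\ell\in\mathbb R^p$ and their innovation variances are $C^{(k)}_{\ell;Z}>0$. All of these are unknown.

### 2.2 Assumptions

Fix $p\ge1$, $R>0$ and $\mu\in(0,1)$. Throughout, $n\ge2\Delta$ and $0<\kappa\le1$.

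**Condition 2.1 (Stability and smoothness).** For all $k,\ell$ and $|z|\le1$,
$$
\Big|1-\sum_{j=1}^p\phi^{(k)}_{\ell;j}z^j\Big|\ge\mu,\qquad \sum_{\ell}d_\ell\|\boldsymbol\phi_\ell^{(k)}\|^2\le R^2 .
$$

The second bound follows from a uniform bound on the nuclear norms of the autoregressive operators.

**Condition 2.2 (Spacing and jumps).** Every segment has length at least $\Delta$, and $\sum_{\ell<L}d_\ell\|\boldsymbol\phi_\ell^{(k)}-\boldsymbol\phi_\ell^{(k-1)}\|^2\ge\kappa$ for $1\le k\le K$.

### 2.3 Dependence Measure

**Definition 2.3.** Random vectors $X,Y$ are *$\rho$-dependent* if, for all measurable $f,g\ge0$,
$$
\mathbb E[f(X)g(Y)]\le\|f(X)\|_{L^{1+\rho}}\|g(Y)\|_{L^{1+\rho}}. \tag{2.1}
$$

Every pair is $1$-dependent, by Cauchy–Schwarz. A jointly Gaussian pair is $\rho$-dependent exactly when its canonical correlations are at most $\rho$. This is Nelson's theorem [13]; see [14, Theorem 1 and Remark 2]. By Jensen's inequality, (2.1) is preserved when $X$ and $Y$ are passed through separate Markov kernels with independent randomness.

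We use four classes of laws satisfying Conditions 2.1 and 2.2.

- $\mathcal C_\rho$: adjacent segments are $\rho$-dependent.
- $\mathcal G_\rho\subset\mathcal C_\rho$: adjacent segments are also jointly Gaussian.
- $\mathcal G^{\rm iso}\subset\mathcal G_1$: the joint law of adjacent segments is also invariant under a common rotation of the sphere. Segments driven by the same innovations are an example.
- $\mathcal U_\rho\subset\mathcal C_\rho$: the noise spectrum is common to all segments, and the law is invariant when each multipole of each segment is multiplied by its own orthogonal matrix. Such segments are jointly isotropic and uncorrelated.

Constants $c,C>0$ depend only on $p,R,\mu$ and on the tolerances $\varepsilon,\tau$ where these occur. Intervals are sets of integers, and a prime on a vector or matrix denotes transposition.

## 3 Estimation and Main Results

For $t>p$, define $W(t)\in\mathbb R^{pL}$ by
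$$
W_{\ell,j}(t)=(\sqrt{d_\ell}+C_0)\,\frac{\langle\mathbf a_\ell(t),\mathbf a_\ell(t-j)\rangle}{\|\mathbf a_\ell(t)\|\,\|\mathbf a_\ell(t-j)\|},
$$
with $C_0$ from Lemma A.1. Let $\overline W_I$ be the average of $W$ over $I$. For $h<s\le n-h+1$, put
$$
Q_h(s)=(h-p)\big\|\overline W_{[s+p,s+h)}-\overline W_{[s-h+p,s)}\big\|^2-2pL .
$$
The estimator combines a moving-sum scan [15] with pairwise tests in the manner of Le Cam [16].

**Definition 3.1 (Estimator).** The tuning parameters are $\tau\in(0,1/8)$, a constant $C_1$ and a radius $e\ge p$. Let $h=\lfloor\tau\Delta\rfloor$ and $N=\Delta-h-p$.

1. Split $\{s:Q_h(s)>C_1b\}$ into clusters at the gaps of length at least $2h$. Let $\hat K$ be the number of clusters and $\tilde\eta_k$ the first point of the $k$-th cluster.
2. For each $k$, let $A=[\tilde\eta_k-N,\tilde\eta_k)$ and $B=[\tilde\eta_k+h+p,\tilde\eta_k+\Delta)$. For all $s<t$ in $[\tilde\eta_k,\tilde\eta_k+h)$ with $t-s>2e$, compute
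$$
G(s,t)=\big\langle\overline W_{[s+p,t)}-\tfrac12(\overline W_A+\overline W_B),\ \overline W_B-\overline W_A\big\rangle .
$$
Mark $t$ if $G(s,t)>0$, and mark $s$ otherwise.
3. Let $\hat\eta_k$ be the rounded midpoint of the first and last unmarked points of $[\tilde\eta_k,\tilde\eta_k+h)$, or $\tilde\eta_k$ if all are marked.

For a class $\mathcal C$, define the minimax risks
$$
\mathcal R_{\rm loc}(\mathcal C,e)=\inf_{\hat K,\hat\eta}\sup_{P\in\mathcal C}P\big(\hat K\ne K\text{ or }\max_k|\hat\eta_k-\eta_k|>e\big),
$$
$$
\mathcal R_{\rm det}(\mathcal C)=\inf_\psi\Big\{\sup_{P\in\mathcal C:\,K=0}P(\psi=1)+\sup_{P\in\mathcal C:\,K\ge1}P(\psi=0)\Big\}.
$$
Thus $\mathcal R_{\rm loc}(\mathcal C,\infty)$ is the risk of estimating $K$ alone. Fix $\varepsilon\in(0,1)$. In limit statements, all of $n,\Delta,L,\kappa,\rho$ may vary.

**Theorem 3.2 (Localization).**

(i) If $\Delta\kappa\ge C(\rho L+b)$, then $\mathcal R_{\rm loc}\big(\mathcal C_\rho,(1+\varepsilon)e_{\rm dep}+Ce_{\rm ind}\big)\le1/n$.

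(ii) Let $n\ge4\Delta$ and $\Delta\kappa\ge2\rho pL$. If $L\to\infty$, $\kappa\to0$ and $e_{\rm dep}\to\infty$, then
$$
\liminf\mathcal R_{\rm loc}\big(\mathcal U_\rho,(1-\varepsilon)e_{\rm dep}\big)\ge1/2 .
$$

In particular, suppose that
$$
n\ge4\Delta,\qquad\kappa\to0,\qquad\rho^2L\gg\log n,\qquad\rho L\ll\Delta\kappa\ll\rho^2L^2/\log n. \tag{3.1}
$$
Then both parts apply and $e_{\rm ind}=o(e_{\rm dep})$. The minimax localization error is therefore
$$
(2+o(1))\,\frac{\rho^2p^2L^2}{\Delta\kappa^2}.
$$
For example, take $p=\rho=1$, $n=4\Delta$, $L\sim\Delta^{1/4}$ and $\kappa=\Delta^{-2/3}$. The minimax error is $(2+o(1))\Delta^{5/6}$, while independent segments allow $O(\Delta^{2/3}\log\Delta)$.

**Theorem 3.3 (Detection).**

(i) If $\Delta\kappa\ge(2+\varepsilon)\rho pL+Cb$, then $\mathcal R_{\rm det}(\mathcal C_\rho)\le2/n$.

(ii) Let $L,\Delta\to\infty$, $\kappa\to0$ and $\Delta\kappa\le(2-\varepsilon)\rho pL$. If $n/\Delta$ is a fixed integer, then $\mathcal R_{\rm det}(\mathcal U_\rho)\to1$. For arbitrary $n\ge3\Delta$, $\liminf\mathcal R_{\rm loc}(\mathcal U_\rho,\infty)\ge1/2$.

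A Gaussian coupling can still hide a change. Once the change is strong enough to be found, however, the localization bound is the one obtained for independent segments.

**Theorem 3.4 (Jointly Gaussian segments).**

(i) If $\Delta\kappa\ge C(\rho^2L+b)$, then $\mathcal R_{\rm loc}(\mathcal G_\rho,Ce_{\rm ind})\le1/n$.

(ii) Let $L,\Delta\to\infty$, $\kappa\to0$ and $\Delta\kappa\le c\rho^2L$. If $n=2\Delta$, then $\mathcal R_{\rm det}(\mathcal G_\rho)\to1$. If $n\ge3\Delta$, then $\liminf\mathcal R_{\rm loc}(\mathcal G_\rho,\infty)\ge1/2$.

(iii) If $\Delta\kappa\ge Cb$, then $\mathcal R_{\rm loc}(\mathcal G^{\rm iso},Ce_{\rm ind})\le1/n$.

**Remark 3.5.** The segments in the lower bounds are exact SPHAR($p$) stretches satisfying Conditions 2.4–2.7 of [1]. Their operators have finite rank and nuclear norm $O(L\sqrt\kappa)$. In Theorems 3.2(ii) and 3.3(ii), the noise spectrum may be any known one. The construction for Theorem 3.4(ii) also changes the noise spectrum slightly at the change point.

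## 4 Theoretical Results

### 4.1 On the Deviation Bounds

Call an interval $I$ *clean in segment $k$* if $I$ and the $p$ times before it lie in $[\eta_k,\eta_{k+1})$. On such intervals $\mathbb EW(t)$ is a constant vector $\theta_k$. Put
$$
\xi_I=\sqrt{|I|}\,(\overline W_I-\theta_k),\qquad\delta_k=\theta_k-\theta_{k-1}.
$$

**Proposition 4.1.** Under any law in $\mathcal C_\rho$ we have $\|\delta_k\|^2\ge\kappa$. With probability at least $1-1/n$, the following hold for all $k$ and all clean $I,J$.

(a) $\big|\|\xi_I\|^2-pL\big|\le Cb$. If $I,J$ are disjoint and in the same segment, then $|\langle\xi_I,\xi_J\rangle|\le Cb$.

(b) $|\langle\xi_I,\delta_k\rangle|\le C\|\delta_k\|\sqrt{\log n}$.

(c) If $I,J$ are in adjacent segments, then $|\langle\xi_I,\xi_J\rangle|\le\rho pL+Cb$.

(d) If the law is in $\mathcal G_\rho$, $I,J$ are in adjacent segments and $|I|\le|J|$, then $|\langle\xi_I,\xi_J\rangle|\le C\rho^2L\sqrt{|I|/|J|}+Cb$.

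The factor $\sqrt{|I|/|J|}$ in (d) comes from the limited rank of a cross-covariance matrix. It accounts for the difference between Theorems 3.2 and 3.4.

### 4.2 On Indistinguishable Partitions

Cut the time axis into a fixed number of consecutive blocks of lengths $N_i$, and fix $\tau\in(0,1)$. A *scenario* is a grouping of the blocks into segments of length at least $\Delta$, together with two independent centred Gaussian vectors. The vector $(\vartheta_k)$ has one entry per segment, and $(\zeta_i)$ has one entry per block. We require:

- $\operatorname{Var}\vartheta_k\le\kappa/L$ and $\operatorname{Var}(\vartheta_k-\vartheta_{k-1})=(1+\tau)\kappa/(pL)$;
- $\operatorname{Var}\zeta_i=1/N_i$, and the $\zeta_i$ within a segment are independent;
- the $\zeta$-vectors of adjacent segments have canonical correlations at most $\rho$.

The *output* of the scenario is $y_i=\vartheta_{k(i)}+\zeta_i$, where $k(i)$ is the segment containing block $i$.

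**Proposition 4.2.** Let $L\to\infty$, $\kappa\to0$, $\min_iN_i\to\infty$ and $\kappa^2\max_iN_i/L^2\to0$. Suppose that the outputs of two scenarios have the same covariance matrix. Then for each scenario there is a mixture of laws in $\mathcal U_\rho$, all having that scenario's change points, such that the total variation distance between the two mixtures tends to zero.

The main example has three blocks, of lengths $\Delta,u,\Delta$, and $\vartheta_0=-\vartheta_1\sim N(0,v)$. In the first scenario the middle block belongs to the left segment and $\operatorname{Cov}(\zeta_2,\zeta_3)=2v$. In the second it belongs to the right segment and $\operatorname{Cov}(\zeta_1,\zeta_2)=2v$. The other covariances between the $\zeta_i$ vanish. In both cases
$$
\operatorname{Cov}(y)=\begin{pmatrix}v+1/\Delta&v&-v\\ v&v+1/u&v\\ -v&v&v+1/\Delta\end{pmatrix}. \tag{4.1}
$$
The requirement $2v\sqrt{u\Delta}\le\rho$ determines how long the ambiguous middle block can be.

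## 5 Conclusions

For vanishing jumps at high resolution, an unrestricted coupling of the segments impairs both detection and localization, even when the segments are uncorrelated. Joint Gaussianity removes the extra localization term. Joint Gaussianity together with joint isotropy also removes the extra detection term, because the $2\ell+1$ coefficients of a multipole then remain independent across the break.

Several questions remain. The least favourable couplings link distant times in adjacent segments, so the lower bounds do not cover dependence that decays away from the break. The thresholds for estimating $K$ are determined only up to constants, and we prove no lower bounds for the terms $b$ and $e_{\rm ind}$. Our estimator is tuned with $\Delta,\kappa,\rho,R,\mu$, and we do not know whether the sharp constant can be attained adaptively.

## A Auxiliary Results

### A.1 Known Inequalities

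In (T1)–(T3), $Z=(Z_1,\dots,Z_r)$ is a centred Gaussian vector with blocks $Z_i$ and covariance $\Sigma$.

**(T1)** [14, Theorem 1] If $\Sigma\preceq q\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{rr})$, then $\mathbb E\prod_if_i(Z_i)\le\prod_i\|f_i(Z_i)\|_{L^q}$ for all $f_i\ge0$.

**(T2)** [17] The absolute correlation of $f(Z_1)$ and $g(Z_2)$ is at most the largest canonical correlation of $Z_1$ and $Z_2$.

**(T3)** [18] For smooth $F$ and $x\ge2$, $\|F(Z)-\mathbb EF(Z)\|_{L^x}\le C\sqrt{x\|\Sigma\|_{op}}\,\big\|\|\nabla F(Z)\|\big\|_{L^x}$.

**(T4)** [19, Proposition 3.1] Let $F\in\mathbb R^p$ be centred. Suppose that a random matrix $\mathsf T$ satisfies $\mathbb E\langle F,\nabla\varphi(F)\rangle=\mathbb E\operatorname{tr}(\mathsf T\,\nabla^2\varphi(F))$ for all smooth test functions $\varphi$. Then the quadratic Wasserstein distance satisfies $\mathcal W_2^2(F,N(0,\mathrm{Id}))\le\mathbb E\|\mathsf T-\mathrm{Id}\|_F^2$.

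We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $H$ dominates total variation and decreases under Markov kernels. Its square is jointly convex and subadditive over products. For centred Gaussian laws whose covariances have eigenvalues in $[c,C]$,
$$
H\le C\min\big\{\|\Sigma-\tilde\Sigma\|_F,\ \|\Sigma^{-1}-\tilde\Sigma^{-1}\|_F\big\}. \tag{A.1}
$$

### A.2 A Single Multipole

Let $\mathbf a(t)\in\mathbb R^d$ consist of $d$ independent copies of a centred stationary Gaussian autoregression with coefficient vector $\boldsymbol\phi$. Define $W(t)\in\mathbb R^p$ as in Section 3, with $d$ in place of $d_\ell$. Let $\theta(\boldsymbol\phi)=\mathbb EW(t)$. For a fixed lag $j$, let $X_I=|I|^{-1/2}\sum_{t\in I}(W_j(t)-\theta_j(\boldsymbol\phi))$.

**Lemma A.1.** There is $C_0=C_0(p,R,\mu)$ such that the following hold for all coefficient vectors with stability margin $\mu$ and norm at most $R/\sqrt d$.

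(i) $\|\theta(\boldsymbol\phi)-\theta(\tilde{\boldsymbol\phi})\|^2\ge d\|\boldsymbol\phi-\tilde{\boldsymbol\phi}\|^2$.

(ii) $\mathbb E\exp(wX_I)\le\exp(Cw^2)$ for all real $w$.

(iii) For disjoint $I,J$, $\ |\mathbb EX_I^2-1|+|\mathbb EX_IX_J|\le C(\sqrt d\|\boldsymbol\phi\|+d^{-1/2})$.

(iv) Let $z_I$ collect the $d(|I|+p)$ variables at the times in $I$ and the $p$ times before it, scaled to unit variance. There is a symmetric matrix $\mathsf A_I$ such that $\mathbb Ez_I'\mathsf A_Iz_I=0$, $\|\mathsf A_I\|_{op}\le C(d|I|)^{-1/2}$ and $\mathbb E(X_I-z_I'\mathsf A_Iz_I)^2\le C/d$.

### A.3 Simulation from a Gaussian Shift

Let $\Sigma_N(\boldsymbol\phi)$ be the covariance of a stationary stretch of length $N$ with unit innovation variance, and let $P^N_{\boldsymbol\phi}=N(0,\Sigma_N(\boldsymbol\phi))^{\otimes d}$. Let $\Pi$ be the cyclic shift of $\mathbb R^N$, and put $\Omega_{\boldsymbol\phi}=\mathrm{Id}-\sum_j\phi_j(\Pi^j+\Pi^{-j})$.

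**Lemma A.2.** Let $d\ge16$, $N,\tilde N>2p$ and $\|\boldsymbol\phi\|\le c$.

(i) $\|\Sigma_N(\boldsymbol\phi)^{-1}-\Omega_{\boldsymbol\phi}\|_F^2\le C(\|\boldsymbol\phi\|^2+N\|\boldsymbol\phi\|^4)$.

(ii) $H^2\big(P_{\boldsymbol\phi}^{N+\tilde N},P_{\boldsymbol\phi}^N\otimes P_{\boldsymbol\phi}^{\tilde N}\big)\le Cd\|\boldsymbol\phi\|^2$.

(iii) There is a Markov kernel $\mathsf K_{N,d}$, not depending on $\boldsymbol\phi$, such that
$$
H^2\big(\mathsf K_{N,d}\,N(\sqrt{Nd}\,\boldsymbol\phi,\mathrm{Id}_p),\ P^N_{\boldsymbol\phi}\big)\le C\Big(\frac1{Nd}+d\|\boldsymbol\phi\|^2+Nd\|\boldsymbol\phi\|^4\Big).
$$
For every input, its output law is invariant under the orthogonal group of $\mathbb R^d$.

## B Proofs

### B.1 Proofs of Appendix A

#### B.1.1 Lemma A.1

Since $W$ is scale invariant, assume unit marginal variance, and let $r_h$ be the autocorrelations. The function $f(\nu)=\sum_hr_h\exp(ih\nu)$ is proportional to $|1-\sum_j\phi_j\exp(ij\nu)|^{-2}$. It lies in $[c,C]$, and its derivative is bounded by $C\|\boldsymbol\phi\|$. Parseval's identity and Cauchy–Schwarz give
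$$
\sum_{h\ge1}|r_h|\le C\|\boldsymbol\phi\|\le Cd^{-1/2}. \tag{B.1}
$$
Hence all covariance matrices of the process have eigenvalues in $[c,C]$ and within $C\|\boldsymbol\phi\|$ of $1$. Write $\hat r(t)=W_j(t)/(\sqrt d+C_0)$ and $V(t)=\sqrt d\,\hat r(t)$.

(i) Expand the odd map $\mathbf a\mapsto\mathbf a/\|\mathbf a\|$ in Hermite polynomials. This gives $\mathbb E\hat r(t)=g(r_j)$, where $g(r)=\sum_{k\text{ odd}}g_kr^k$, all $g_k\ge0$, and
$$
g_1=(\mathbb E\|\mathbf a(t)\|)^2/d\ge\max\{1/2,\,1-1/d\}.
$$
Thus $|g(r)-g(\tilde r)|\ge g_1|r-\tilde r|$. With $\mathbf r=(r_1,\dots,r_p)'$ and $\Gamma=(r_{i-j})_{i,j\le p}$, the Yule–Walker equations give
$$
\Gamma(\boldsymbol\phi-\tilde{\boldsymbol\phi})=\mathbf r-\tilde{\mathbf r}-(\Gamma-\tilde\Gamma)\tilde{\boldsymbol\phi}.
$$
Here $\|\Gamma-\tilde\Gamma\|_{op}\le C\|\mathbf r-\tilde{\mathbf r}\|$ and $\|\Gamma^{-1}\|_{op}\le1+Cd^{-1/2}$. Therefore $\|\boldsymbol\phi-\tilde{\boldsymbol\phi}\|\le(1+C_0d^{-1/2})\|g(\mathbf r)-g(\tilde{\mathbf r})\|$ for a suitable $C_0$, which is (i).

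(ii) Let $\epsilon$ be the largest entrywise error of the $2\times2$ sample second-moment matrix of $(\mathbf a(t),\mathbf a(t-j))$. Bernstein's inequality gives $P(\epsilon>x)\le6\exp(-cd\min\{x,x^2\})$. Since $|\hat r(t)-r_j|\le C\min\{\epsilon,1\}$, the variable $V(t)-\mathbb EV(t)$ is sub-Gaussian with a bounded constant.

When $t$ runs through one residue class modulo $p+1$, the pairs $\{t-j,t\}$ are disjoint. By the eigenvalue bounds, (T1) applies to these pairs with a bounded $q$. Hölder's inequality over the $p+1$ classes then gives (ii).

(iii) If $\boldsymbol\phi=0$, then $\mathbb EV(s)V(t)=\mathbf 1\{s=t\}$, because the directions of the vectors $\mathbf a(t)$ are independent and uniform.

Let $|s-t|\le p$. By (A.1), the law of the variables entering $V(s)V(t)$ is within Hellinger distance $C\sqrt d\|\boldsymbol\phi\|$ of its value at $\boldsymbol\phi=0$. Also $\mathbb EV(t)^4\le C$ and $|\mathbb EV(t)|\le\sqrt d|r_j|$. The inequality $|\mathbb E_PF-\mathbb E_QF|\le H(P,Q)(2\mathbb E_PF^2+2\mathbb E_QF^2)^{1/2}$ and (B.1) give
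$$
|\operatorname{Cov}(V(s),V(t))-\mathbf 1\{s=t\}|\le C\sqrt d\|\boldsymbol\phi\|.
$$
For $h=|s-t|>p$, (T2) bounds the covariance by $C(|r_{h-j}|+|r_h|+|r_{h+j}|)$. Summing along rows, the covariance matrix of $V$ is within $C\sqrt d\|\boldsymbol\phi\|$ of $\mathrm{Id}$ in operator norm. Multiplying by $(1+C_0d^{-1/2})^2$ proves (iii).

(iv) Consider the centred quadratic form
$$
q(t)=d^{-1/2}\Big\{\langle\mathbf a(t),\mathbf a(t-j)\rangle-\frac{r_j}2\big(\|\mathbf a(t)\|^2+\|\mathbf a(t-j)\|^2\big)\Big\}.
$$
We have $|V(t)-\sqrt d\,r_j-q(t)|\le C\sqrt d\,\epsilon^2$, by Taylor's formula if $\epsilon\le1/2$ and by $|\hat r|\le1$ otherwise. So $\operatorname{Var}(V(t)-q(t))\le C/d$. By (T2) and (B.1), the same bound holds for the variance of $|I|^{-1/2}\sum_{t\in I}(V(t)-q(t))$.

Take $z_I'\mathsf A_Iz_I=(1+C_0d^{-1/2})|I|^{-1/2}\sum_{t\in I}q(t)$. Each time point occurs in at most two terms, which gives the bound on $\|\mathsf A_I\|_{op}$. ∎

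#### B.1.2 Lemma A.2

Factor the density of a stretch into that of its first $p$ values and the successive conditional densities. This shows that $\Sigma_N(\boldsymbol\phi)^{-1}$ is the Toeplitz matrix with symbol $|1-\sum_j\phi_j\exp(ij\nu)|^2$, up to entries $O(\|\boldsymbol\phi\|)$ in two $p\times p$ corners.

It therefore differs from $\Omega_{\boldsymbol\phi}$ by $O(1)$ entries of size $O(\|\boldsymbol\phi\|)$ and $O(N)$ entries of size $O(\|\boldsymbol\phi\|^2)$. This is (i). For each of the $d$ copies, the two precision matrices in (ii) differ by $O(1)$ entries of size $O(\|\boldsymbol\phi\|)$. So (A.1) gives (ii).

For (iii), let $\tilde P_{\boldsymbol\phi}=N(0,\Omega_{\boldsymbol\phi}^{-1})^{\otimes d}$. For data $x_1,\dots,x_d\in\mathbb R^N$, this family has the sufficient statistic
$$
S=(Nd)^{-1/2}\Big(\sum_mx_m'\Pi^jx_m\Big)_{j\le p}.
$$
Given $y$, let $\mathsf K_{N,d}$ draw from $\tilde P_0(\cdot\mid S=y)$ and then apply a Haar orthogonal matrix of size $d$. This kernel sends the law of $S$ under $\tilde P_{\boldsymbol\phi}$ to $\tilde P_{\boldsymbol\phi}$. By (i) and (A.1), it suffices to prove that, under $\tilde P_{\boldsymbol\phi}$,
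$$
H^2\big(S,N(\sqrt{Nd}\,\boldsymbol\phi,\mathrm{Id})\big)\le C\gamma,\qquad\gamma=\frac1{Nd}+\|\boldsymbol\phi\|^2+Nd\|\boldsymbol\phi\|^4. \tag{B.2}
$$

For $0\le i<N$, put $c_i=(\cos(2\pi ij/N))_{j\le p}$ and $\sigma_i=(1-2\boldsymbol\phi'c_i)^{-1}$. Since $N>2p$, we have $\sum_ic_i=0$ and $\sum_ic_ic_i'=\frac N2\mathrm{Id}$. In the real Fourier basis, $S$ is distributed as the sum of two independent copies $S^{(1)},S^{(2)}$ of
$$
(Nd)^{-1/2}\sum_i\sigma_iU_ic_i,\qquad U_i\text{ independent }\chi^2_{d/2}.
$$

*Each half is close to a Gaussian in Wasserstein distance.* We have $\mathbb ES^{(1)}=\frac12\sqrt{Nd}\,(\boldsymbol\phi+O(\|\boldsymbol\phi\|^2))$. Integration by parts gives $\mathbb E(U_i-d/2)\varphi(U_i)=2\,\mathbb EU_i\frac{d\varphi}{du}(U_i)$. So (T4) applies to $\sqrt2(S^{(1)}-\mathbb ES^{(1)})$ with
$$
\mathsf T=\frac4{Nd}\sum_i\sigma_i^2U_ic_ic_i' .
$$
This matrix has mean $\mathrm{Id}+O(\|\boldsymbol\phi\|)$, and its entries have variance $O(1/(Nd))$. Hence $\mathcal W_2^2(S^{(1)},G^{(1)})\le C\gamma$, where $G^{(1)},G^{(2)}$ denote independent $N(\frac12\sqrt{Nd}\,\boldsymbol\phi,\frac12\mathrm{Id})$ vectors.

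*Each half is stable under translation.* Shifting every $U_i$ by $u_i=2\sqrt{d/N}\,c_i'w/\sigma_i$ shifts $S^{(2)}$ by $w$. The location Fisher information of $\chi^2_{d/2}$ is $1/(d-8)$. Thus
$$
H^2(S^{(2)}+w,S^{(2)})\le\sum_i\frac{u_i^2}{4(d-8)}\le C\|w\|^2 .
$$
The bound $C\|w\|^2$ also holds for translations of $G^{(1)}$.

Using optimal couplings and the convexity of $H^2$, both $H^2(S^{(1)}+S^{(2)},G^{(1)}+S^{(2)})$ and $H^2(G^{(1)}+S^{(2)},G^{(1)}+G^{(2)})$ are at most $C\gamma$. Here the summands in each sum are independent. The triangle inequality gives (B.2). ∎

### B.2 Proof of Proposition 4.1

Lemma A.1(i) gives $\|\delta_k\|^2\ge\kappa$. Fix $I,J$ and a lag $j$, and let $X,Y\in\mathbb R^L$ be the lag-$j$ components of $\xi_I,\xi_J$. We prove each bound with failure probability $C\exp(-x)$, for $x\ge2$. Taking $x=C\log n$, a union bound and summation over $j$ then finish the proof.

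**(a), (b).** Each of $X,Y$ has independent, centred, uniformly sub-Gaussian coordinates. This gives (b). Within one segment the pairs $(X_\ell,Y_\ell)$ are independent. So (a) follows from Bernstein's inequality and Lemma A.1(iii), because
$$
\sum_{\ell<L}\big(\sqrt{d_\ell}\|\boldsymbol\phi^{(k)}_\ell\|+d_\ell^{-1/2}\big)\le C\sqrt L .
$$

**(c).** The pairs $(X_\ell,Y_\ell)$ may now be dependent. We linearize the square by a Gaussian integral, as in [20]. Put $q=1+\rho$, $v_\ell=\mathbb EX_\ell^2+\mathbb EY_\ell^2$ and $v=\sum_\ell v_\ell\le2L+C\sqrt L$. For an independent $w\sim N(0,\lambda\,\mathrm{Id}_L)$, (2.1) gives
$$
\mathbb E\exp\Big(\frac\lambda2\|X\pm Y\|^2\Big)=\mathbb E\exp\langle w,X\pm Y\rangle\le\prod_\ell\mathbb E\exp h_\ell(w_\ell),
$$
where
$$
h_\ell(z)=q^{-1}\{\log\mathbb E\exp(qzX_\ell)+\log\mathbb E\exp(\pm qzY_\ell)\}.
$$
By sub-Gaussianity, $0\le h_\ell(z)\le Cz^2$, and $h_\ell(z)=\frac q2v_\ell z^2+k_\ell z^3+O(z^4)$ uniformly on $\mathbb R$, with $|k_\ell|\le C$. Since $\exp h\le1+h+h^2\exp h$ for $h\ge0$, we obtain
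$$
\mathbb E\exp h_\ell(w_\ell)\le1+\tfrac12qv_\ell\lambda+C\lambda^2\qquad(\lambda\le c).
$$
Markov's inequality with $\lambda=\min\{c,\sqrt{x/L}\}$ yields $\|X\pm Y\|^2\le qv+C(\sqrt{Lx}+x)$. Bernstein's inequality, applied to $X$ and $Y$ separately, yields $\|X\|^2+\|Y\|^2\ge v-C(\sqrt{Lx}+x)$. Subtracting gives $2|\langle X,Y\rangle|\le\rho v+C(\sqrt{Lx}+x)$, as required.

**(d).** Scale all coefficients to unit variance. We first bound the mean. At multipole $\ell$, the cross-covariance $\Sigma_{IJ}$ of $z_I$ and $z_J$ has operator norm at most $C\rho$ and rank at most $d_\ell(|I|+p)$. By Lemma A.1(iv),
$$
|\mathbb EX_\ell Y_\ell|\le2\big|\operatorname{tr}(\mathsf A_I\Sigma_{IJ}\mathsf A_J\Sigma_{IJ}')\big|+Cd_\ell^{-1/2}\le C\rho^2\sqrt{|I|/|J|}+Cd_\ell^{-1/2}. \tag{B.3}
$$

The multipoles $\ell<8x$ contribute at most $\frac12\sum_{\ell<8x}(X_\ell^2+Y_\ell^2)\le Cx$, with the required probability. Let $F=\sum_{8x\le\ell<L}X_\ell Y_\ell$. Differentiation with respect to the coefficients gives
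$$
\|\nabla X_\ell\|^2\le\frac C{|I|}\sum_t\frac{d_\ell}{\|\mathbf a_\ell(t)\|^2},
$$
where the sum runs over $|I|+p$ times.

For $k=\lfloor d/4\rfloor$ we have $\mathbb E(d/\chi^2_d)^k=\prod_{i\le k}d/(d-2i)\le2^k$. By the Minkowski and Markov inequalities, $P(\|\nabla X_\ell\|^2>Cy)\le y^{-\ell/3}$ for $y\ge2$, and likewise for $Y_\ell$. A union bound shows that the maximum $\Lambda$ of these squared gradients over $\ell\ge8x$ satisfies $\|\Lambda\|_{L^x}\le C$.

The variables $X_\ell,Y_\ell$ are functions of disjoint sets of coefficients, so $\|\nabla F\|^2\le\Lambda(\|X\|^2+\|Y\|^2)$. The second factor has $L^x$ norm at most $C(L+x)$. The joint covariance of the two segments is at most twice its block diagonal, so it has bounded operator norm. Therefore (T3) and Cauchy–Schwarz give
$$
\|F-\mathbb EF\|_{L^x}\le C\sqrt{x(L+x)} .
$$
To justify (T3), replace each $\|\mathbf a\|$ by $(\|\mathbf a\|^2+\iota)^{1/2}$ and let $\iota\downarrow0$; the gradient bound above provides domination. Markov's inequality and (B.3) prove (d). ∎

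### B.3 Proof of Proposition 4.2

We use unit innovation variances. Rescaling the multipoles afterwards gives any prescribed noise spectrum.

*Step 1: simulated data.* Call $\ell$ active if $\tau L/3\le\ell<L$. For each active $\ell$ and each $j\le p$, take an independent copy $(\vartheta^{\ell,j},\zeta^{\ell,j},y^{\ell,j})$ of the scenario. Set $\phi^{(k)}_{\ell;j}=\vartheta_k^{\ell,j}/\sqrt{d_\ell}$.

Generate multipole $\ell$ on block $i$ by applying $\mathsf K_{N_i,d_\ell}$ to $\sqrt{N_i}\,(y_i^{\ell,j})_{j\le p}$, with fresh randomness each time. Inactive multipoles are independent white noise. The unconditional law $\mathbb Q$ of these data depends only on $\operatorname{Cov}(y)$. It is thus the same for both scenarios.

*Step 2: the parameters are admissible.* We have $(1+\tau)(1-\tau/3)>1$. By the law of large numbers, with probability tending to one all jumps are at least $\kappa$ and, for all $k$,
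$$
\sum_{\ell,j}(\vartheta_k^{\ell,j})^2\le2p\kappa,\qquad\sum_{\ell,j}(\vartheta_k^{\ell,j})^4\le4p\kappa^2/L .
$$
Call this event $\mathcal E$. Since $\kappa\to0$, Condition 2.1 eventually holds on $\mathcal E$.

*Step 3: exact marginals.* Fix $\vartheta\in\mathcal E$, and let $\mathbb Q_\vartheta$ be the conditional law of the data. Within one segment the inputs to the kernels are independent, with laws $N(\sqrt{N_id_\ell}\,\boldsymbol\phi_\ell^{(k)},\mathrm{Id})$. Let $\tilde P_k$ be the law of segment $k$ under $\mathbb Q_\vartheta$, and let $P_k$ be the SPHAR($p$) law with the chosen parameters. By Lemma A.2(ii) and (iii),
$$
H^2(\tilde P_k,P_k)\le C\sum_i\Big(\frac1{N_i}+\kappa+\frac{N_i\kappa^2}{L^2}\Big)\to0,
$$
uniformly on $\mathcal E$.

Now correct each segment separately. Keep it with probability $\min\{1,dP_k/d\tilde P_k\}$, and otherwise redraw it from the normalized measure $(P_k-\tilde P_k)_+$. The segment then has law exactly $P_k$, and the data have changed with probability $o(1)$.

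Finally, apply an independent Haar orthogonal matrix to each multipole of each segment. This preserves both $P_k$ and $\mathbb Q_\vartheta$. The resulting law $P_\vartheta$ is therefore within $o(1)$ of $\mathbb Q_\vartheta$ in total variation.

*Step 4: dependence.* Given $\vartheta$, each segment is obtained from its own $\zeta$-variables by a separate Markov kernel. The $\zeta$-variables of adjacent segments are jointly Gaussian with canonical correlations at most $\rho$. By Section 2.3, $P_\vartheta\in\mathcal U_\rho$.

For either scenario, the mixture of the $P_\vartheta$ over $\vartheta$ conditioned on $\mathcal E$ is within $o(1)$ of $\mathbb Q$. ∎

### B.4 Proofs of the Lower Bounds

Suppose that two mixtures are at total variation distance $o(1)$. Then the two error probabilities of any test between them sum to at least $1-o(1)$. If no answer is correct under both mixtures, every estimator fails with probability at least $1/2-o(1)$ under some component law.

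We also use *padding*. If a construction leaves at least $\Delta$ final times unused, we fill them with an independent segment whose only nonzero coefficient is $\phi_{0;p}=\sqrt\kappa$. Multipole $0$ is inactive in all our constructions, so the added jump is at least $\kappa$. Padding preserves the classes and the distance between the mixtures.

#### B.4.1 Theorem 3.2(ii)

Use the two scenarios of (4.1), with
$$
v=\frac{(1+\tau)\kappa}{4pL},\qquad u=\Big\lfloor\frac{2e_{\rm dep}}{(1+\tau)^2}\Big\rfloor .
$$
The only nonzero canonical correlation is $2v\sqrt{u\Delta}\le\rho$. Moreover $u\to\infty$, $u\le\Delta$ and $\Delta\kappa^2/L^2=2\rho^2p^2/e_{\rm dep}\to0$. So Proposition 4.2 applies, and $n\ge4\Delta$ permits padding. The first change points of the two mixtures differ by $u$. For small $\tau$, eventually $u>2(1-\varepsilon)e_{\rm dep}$. ∎

#### B.4.2 Theorem 3.3(ii)

This construction rests on the familiar confounding of a common parameter with a common shock; compare [12]. Take $n/\Delta$ blocks of length $\Delta$. Let $\tau=\varepsilon/2$ and $v=(1+\tau)\kappa/(2pL)$, so that $v\Delta\le\rho$.

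The first scenario has one segment, $\vartheta_0\sim N(0,v)$ and independent $\zeta_i$. In the second, each block is a segment, the $\vartheta_k$ are independent $N(0,v)$, and
$$
\operatorname{Cov}(\zeta)=(\Delta^{-1}-v)\mathrm{Id}+v\mathbf 1\mathbf 1' .
$$
Both outputs have covariance $\Delta^{-1}\mathrm{Id}+v\mathbf 1\mathbf 1'$. Since $\Delta\kappa^2/L^2\le2p\kappa/L\to0$, Proposition 4.2 gives the first claim. For the second claim, use two blocks and padding. The mixtures then have $K=1$ and $K=2$. ∎

#### B.4.3 Theorem 3.4(ii)

By padding, it suffices to treat $n=2\Delta$. Put $s^2=4\Delta\kappa/L\le4c\rho^2$. The multipoles $\ell<L/2$ are white noise. For each $L/2\le\ell<L$, we make the following construction independently.

Let $M=\Delta d_\ell$ and $D=\{\mathrm{Id}+\frac12(\Pi^p+\Pi^{-p})\}\otimes\mathrm{Id}_{d_\ell}$, so that $0\preceq D\preceq2\,\mathrm{Id}_M$. Let $(\omega_0,\dots,\omega_M)$ be uniform on the unit sphere, and let $U$ be an independent Haar orthogonal matrix of size $M$. With $\alpha=s\omega_0$ and $\mathsf B=s\sqrt{1-\omega_0^2}\,D^{1/2}UD^{1/2}$, define
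$$
\Sigma^{(0)}=\mathrm{Id}+\begin{pmatrix}\alpha D&0\\0&\alpha D\end{pmatrix},\qquad\Sigma^{(1)}=\mathrm{Id}+\begin{pmatrix}\alpha D&\mathsf B\\\mathsf B'&-\alpha D\end{pmatrix}.
$$
Both matrices are within $Cs$ of $\mathrm{Id}$ in operator norm.

*The mixtures of $N(0,\Sigma^{(0)})$ and of $N(0,\Sigma^{(1)})$ are equal.* Fix $z=(z_1,z_2)$ and put $q_i=z_i'Dz_i$. By rotation invariance and the identity $(q_1-q_2)^2+4q_1q_2=(q_1+q_2)^2$,
$$
z'(\Sigma^{(1)}-\mathrm{Id})z\overset{\rm law}=s\{\omega_0(q_1-q_2)+2\omega_1\sqrt{q_1q_2}\}\overset{\rm law}=s\omega_0(q_1+q_2)=z'(\Sigma^{(0)}-\mathrm{Id})z .
$$
So the characteristic functions $\mathbb E\exp(-z'\Sigma^{(i)}z/2)$ of the two mixtures coincide.

*Correction to exact autoregressions.* Let $\Gamma_N(\alpha)=(1+\alpha)\Sigma_N((0,\dots,0,\alpha/2)')\otimes\mathrm{Id}_{d_\ell}$. Lemma A.2(i) and a first-order expansion of $\Omega_{\boldsymbol\phi}^{-1}$ give
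$$
\|\Gamma_\Delta(\alpha)-\mathrm{Id}-\alpha D\|_F^2\le Cd_\ell(\alpha^2+\Delta\alpha^4).
$$
Replace $\Sigma^{(0)}$ by $\Gamma_{2\Delta}(\alpha)$. In $\Sigma^{(1)}$, replace the diagonal blocks by $\Gamma_\Delta(\alpha)$ and $\Gamma_\Delta(-\alpha)$, and keep $\mathsf B$. The new matrices are still within $Cs$ of $\mathrm{Id}$. For small $c$ they are positive definite, and the canonical correlations in the second are at most $Cs\le\rho$.

We have $\mathbb E\alpha^2=s^2/(M+1)$ and $\mathbb E\alpha^4\le3s^4/M^2$. By (A.1) and Lemma A.2(ii), the expected squared Hellinger distance caused by all the replacements is at most
$$
C\sum_\ell d_\ell\,\mathbb E(\alpha_\ell^2+\Delta\alpha_\ell^4)\le C\kappa\to0 .
$$

The first family has no change point. The second has one, with jump $\sum_\ell d_\ell\alpha_\ell^2$. This sum has mean $(2+o(1))\kappa$ and variance $O(\kappa^2/L)$. Conditioning it to lie in $[\kappa,3\kappa]$ changes each mixture by $o(1)$ and places all components in $\mathcal G_\rho$. ∎

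### B.5 Proofs of the Upper Bounds

Work on the event of Proposition 4.1. Let $\beta=\rho pL$ for $\mathcal C_\rho$, and $\beta=C\rho^2L$ for $\mathcal G_\rho$. We first choose $\tau$ small in terms of $\varepsilon$, and then take the constants in the theorems large. Since $\kappa\le1$, the hypotheses then ensure $p\le\tau^2\Delta$.

#### B.5.1 The Scan and Theorem 3.3(i)

Let $p<h\le\Delta$, and let $I,J$ be the left and right windows of $Q_h(s)$. If $(s-h,s+h)$ contains no change point, both windows are clean in the same segment. Then (a) gives $Q_h(s)\le C_1b$, and this fixes $C_1$.

At $s=\eta_k$ the windows are clean in adjacent segments, and
$$
Q_h(\eta_k)=(h-p)\|\delta_k\|^2+2\sqrt{h-p}\,\langle\delta_k,\xi_J-\xi_I\rangle+\big(\|\xi_I\|^2+\|\xi_J\|^2-2pL\big)-2\langle\xi_I,\xi_J\rangle .
$$
By Proposition 4.1,
$$
Q_h(\eta_k)\ge(1-\tau)(h-p)\kappa-2\beta-Cb. \tag{B.4}
$$
Taking $h=\Delta$ shows that the test $\mathbf 1\{\max_sQ_\Delta(s)>C_1b\}$ is correct under the hypothesis of Theorem 3.3(i). ∎

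#### B.5.2 Theorems 3.2(i) and 3.4(i)

Take $h=\lfloor\tau\Delta\rfloor$. Since $\Delta\kappa\ge C(\beta+b)$, (B.4) shows that the scan selects every $\eta_k$. Every selected time is at distance less than $h$ from a change point, and $\Delta\ge8h$. Hence $\hat K=K$ and $\eta_k\in[\tilde\eta_k,\tilde\eta_k+h)$. It follows that $A$ and $B$, both of length $N$, are clean in segments $k-1$ and $k$ respectively.

Set $e=(1+\varepsilon)e_{\rm dep}+C_2e_{\rm ind}$ for $\mathcal C_\rho$, and $e=C_2e_{\rm ind}$ for $\mathcal G_\rho$, with $C_2$ large. We claim that $\eta_k$ is never marked.

Consider a comparison with $s=\eta_k<t$. The interval $I=[s+p,t)$ is clean in segment $k$ and disjoint from $B$. Its length $u$ satisfies $2e-p<u\le N$. Expanding the inner product gives
$$
G(s,t)=\frac{\|\delta_k\|^2}2+\frac{\langle\delta_k,\xi_I\rangle}{\sqrt u}-\frac{\langle\delta_k,\xi_A\rangle}{\sqrt N}+\frac{\langle\xi_I,\xi_B\rangle-\langle\xi_I,\xi_A\rangle}{\sqrt{uN}}-\frac{\|\xi_B\|^2-\|\xi_A\|^2}{2N}.
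$$
Proposition 4.1 holds simultaneously for all clean intervals, so it applies to these data-dependent ones. It yields
$$
G(s,t)\ge\frac{1-\tau}2\kappa-\frac{C\log n}u-\frac{Cb}{\sqrt{uN}}-\begin{cases}\rho pL/\sqrt{uN}&\text{in }\mathcal C_\rho,\\ C\rho^2L/N&\text{in }\mathcal G_\rho.\end{cases}
$$

Here $N\ge(1-2\tau)\Delta$ and $u\ge C_2e_{\rm ind}$. Also $b^2\le2\Delta\kappa^2e_{\rm ind}$, because $\Delta\kappa\ge\log n$. For large $C_2$, the second and third terms therefore total at most $\tau\kappa$.

In $\mathcal G_\rho$, the last term is at most $\tau\kappa$ by hypothesis. In $\mathcal C_\rho$, we have $u\ge2(1+\varepsilon)e_{\rm dep}$, so the last term is at most
$$
\frac\kappa2\{(1+\varepsilon)(1-2\tau)\}^{-1/2}.
$$
For small $\tau$, $G(s,t)>0$ in both cases.

If instead $t=\eta_k$, the same expansion holds for $-G(s,t)$, with $A$ and $B$ exchanged and $\delta_k$ replaced by $-\delta_k$. This proves the claim.

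Any two unmarked points are at distance at most $2e$, and $\eta_k$ is unmarked. Hence $|\hat\eta_k-\eta_k|\le e+1$, and the final $1$ is absorbed in $Ce_{\rm ind}$. ∎

#### B.5.3 Theorem 3.4(iii)

By joint isotropy and Schur's lemma, $\mathbb E\,\mathbf a_\ell(s)\mathbf a_{\tilde\ell}(t)'$ vanishes for $\ell\ne\tilde\ell$ and is a multiple of $\mathrm{Id}$ for $\ell=\tilde\ell$. This holds for all $s,t$ in the union of two adjacent segments. By joint Gaussianity, the series indexed by $(\ell,m)$ are independent on that union.

For $\ell\ge1$, compute $W^+$ from the coefficients with $m>0$ and $W^-$ from those with $m<0$, each with $d=\ell$. For $\ell=0$, use $a_{0,0}$ in both. Put $W=(W^+,W^-)$, and replace the inner product throughout by the symmetric bilinear form
$$
[x,y]=\tfrac12\big(\langle x^+,y^-\rangle+\langle x^-,y^+\rangle\big).
$$
The two halves have the same mean, and $\ell\ge d_\ell/3$ for $\ell\ge1$. So Lemma A.1(i) gives $[\delta_k,\delta_k]=\|\delta_k^+\|^2\ge\kappa/3$.

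Let $I,J$ be clean in the same or in adjacent segments, possibly with $I=J$. Then $[\xi_I,\xi_J]$ is a sum over $\ell$ of independent, uniformly subexponential terms, and these are centred for $\ell\ge1$. Bernstein's inequality and Lemma A.1(ii) give, with probability at least $1-1/n$ and simultaneously for all such intervals,
$$
|[\xi_I,\xi_J]|\le Cb,\qquad|[\xi_I,\delta_k]|\le C\sqrt{[\delta_k,\delta_k]\log n}.
$$

Sections B.5.1 and B.5.2 use only symmetry, bilinearity and bounds of this form. They therefore apply with the centring $2pL$ removed, $\beta=0$, and $\kappa/3$ in place of $\kappa$. ∎
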